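\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\title{A Membership-Pattern Perspective on Local Information in Distributionally Robust Optimization:\\ Algorithms and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

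\begin{document}
\maketitle

\begin{abstract}
Local information refines an ambiguity set by bounding probabilities or moments on prescribed regions. The resulting distributionally robust optimization (DRO) problem is known to be tractable for strictly nested regions and NP-hard in general. We determine how its complexity, in arbitrary dimension, depends on the number $\Pi$ of regional membership patterns that actually occur. Let $s$ be the input size. For box regions and separable quadratic data, the problem is solvable in time polynomial in $s$ and $\Pi$. For closed polyhedral regions and convex quadratic moments, it is solvable in time $s^{O(1+\log\Pi)}$, and $\Pi$ may be replaced by a bound on the number of patterns that meet at one point. Under the Exponential Time Hypothesis this exponent is optimal up to a constant factor, already for boxes and one moment bound with cross terms. For closed boxes, polynomial time is recovered whenever complete Venn diagrams of some fixed size are excluded.
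\end{abstract}

\section{Introduction}

A few global moments say little about where a distribution places its mass. Decision makers often know more, such as the frequency of a typical operating range or the counts in some histogram bins. Tian and Zeng \cite{TZ} call this \emph{local information}. They add it to a moment ambiguity set as constraints on regions $A_1,\dots,A_L$ of the sample space.

They identify two obstacles that regions create for a dual reformulation \cite[Section~5.2.1]{TZ}. The number of membership patterns can be exponential in $L$, and the complement of a region is disjunctive. Their primal method moves both obstacles into a mixed-integer pricing subproblem, whose complexity they do not study.

Many collections of regions realize only a few of the $2^L$ conceivable patterns. This suggests a question: \emph{if few patterns occur, is DRO with local information easy?} The second obstacle does not go away. The scenarios that share a pattern form a nonconvex set, and the list of patterns is not part of the input.

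We show that the answer depends on whether the coordinates are coupled. With boxes and separable data, few patterns imply polynomial time. With convex cross moments or general polyhedra they imply quasi-polynomial time, and this is the best possible under the Exponential Time Hypothesis (ETH).

Section~\ref{sec:review} discusses earlier work and summarizes the results. Section~\ref{sec:model} sets up the model. Sections~\ref{sec:box} and~\ref{sec:poly} treat box regions and polyhedral regions. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Review of Relevant Research}\label{sec:review}

\subsection{Regional Information in Ambiguity Sets}

The closest earlier work is that of Wiesemann, Kuhn and Sim \cite{WKS}. They give an exact conic reformulation under a nesting condition: any two regions are disjoint, or one lies in the interior of the other. Without that condition they prove strong NP-hardness and develop conservative approximations. Other tractable models receive their decomposition of the uncertainty as input. Examples are event-wise ambiguity sets \cite{CSX} and the recent local-discrepancy sets of Papagoudis and Boskos \cite{PB}. When the regions are half-spaces, all cells are convex and can be listed efficiently \cite{AF}. We know of no earlier bound in terms of the number of patterns for overlapping boxes or polyhedra in variable dimension.

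\subsection{Related Algorithmic Techniques}

Probabilistic satisfiability \cite{GKP} is the Boolean counterpart of local information, and the reduction to pricing is familiar there. Counts of jointly satisfied clause sets have served as parameters for satisfiability \cite{KKN,STV}. The dynamic program in \cite{STV} needs a small count at every cut of a decomposition, whereas we assume only that the total count is small. B\'erczi et al.\ \cite{BBC} list these clause sets in incremental polynomial time when clauses have bounded size. Optimization outside forbidden vertices or special convex sets is studied in \cite{AADK,BM}.

We borrow several ideas. Inclusion--exclusion over the cells of a given Venn diagram is discussed by Goaoc et al.\ \cite{GMP}. Pruning a dynamic program to a linear basis comes from \cite{RS}, and its weighted form from \cite{BCKN}. Our separation of frequent from rare hyperplanes is modeled on branching arguments for Boolean functions \cite{EH,FK}. The fact that convexity forces certain patterns to occur is central to the theory of convex codes \cite{Curto}.

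\subsection{Our Research Contributions}

We measure overlap by three quantities, defined in Section~\ref{sec:patterns}. They are the number $\Pi$ of patterns, the largest number $\omega\le\Pi$ of patterns that meet at a point, and the largest number $d$ of regions that form a complete Venn diagram. Table~\ref{tab:results} lists the results.

\begin{table}[h]
\centering
\caption{Time for exact pricing on inputs of size $s$. The function $h$ is arbitrary.}\label{tab:results}
\begin{tabular}{lllll}
\toprule
Regions & Data & Achieved & Theorem & Excluded under ETH\\
\midrule
Boxes & Separable & $(s\Pi)^{O(1)}$ & \ref{thm:sep} & $s^{O(1)}\Pi^{o(1)}$\\
Closed boxes & Convex & $s^{O(1+d)}$ & \ref{thm:box} & $h(d)\,s^{o(d)}$\\
Closed polyhedra & Convex & $s^{O(1+\log\Pi)}$ & \ref{thm:poly} & $h(\Pi)\,s^{o(\log\Pi)}$\\
Same, with $\omega$ given & Convex & $s^{O(1+\log\omega)}$ & \ref{thm:poly} & $h(\omega)\,s^{o(\log\omega)}$\\
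\bottomrule
\end{tabular}
\end{table}

On the structural side, the main step is Proposition~\ref{prop:locate}. It shows that an optimal point of a nonconvex cell is determined by $O(\log\omega)$ regions and hyperplanes, with no general-position assumption. Nested regions have disjoint boundaries, so they satisfy $\omega\le2$.

On the algorithmic side, this extends polynomial solvability from nested polyhedral regions to every fixed $\omega$. For closed boxes it extends further, to every nontrivial hereditary restriction on the patterns (Corollary~\ref{cor:dichotomy}). Unlike \cite{WKS}, we obtain algorithms rather than compact reformulations, and we do not treat curved regions.

\section{DRO with Local Information}\label{sec:model}

\subsection{Formulation}

Following \cite{TZ}, consider
\begin{equation}\label{eq:dro}
\min_{x\in\X}\ c^\top x\quad\text{s.t.}\quad
\Omega(x):=\sup_{\PP\in\mathcal P}\E_\PP[f(a,x)]\le b.
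\end{equation}
Here $\mathcal P$ consists of the distributions on $\A\subseteq\R^n$ that satisfy
\begin{equation}\label{eq:amb}
\E_\PP[g_t(a)]\le\gamma_t\quad(t\in[T]),\qquad
\E_\PP[\one_{A_l}(a)\psi_l(a)]\le\phi_l\quad(l\in[L]).
\end{equation}
A region may be repeated, so the choices $\psi_l\equiv\pm1$ allow two-sided probability bounds.

\begin{assumption}\label{ass:data}
All data are rational, and $\A$ and $\X$ are nonempty polytopes given by inequalities. The functions $g_t$ and $\psi_l$ are polynomials of degree at most two. The loss is $f=\max_r f_r$, over a finite list of polynomials that are affine in $x$ and of degree at most two in $a$. The instance belongs to one of three classes.
\begin{itemize}
\item[(S)] The sample space and the regions are boxes, and no product $a_ia_j$ with $i\ne j$ occurs. The sides of a region may be open, closed or half-open.
\item[(B)] The regions are closed boxes, each $f_r(\cdot,x)$ with $x\in\X$ is concave, and all $g_t$ and $\psi_l$ are convex.
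\item[(P)] The regions are closed polyhedra given by inequalities, and the functions are as in (B).
\end{itemize}
\end{assumption}

Some restriction on the functions is necessary, since maximizing a general quadratic over a box is NP-hard even with no regions. We write $N$ for the total number of inequalities that describe the regions.

For $x\in\X$ and multipliers $\beta,\tau\ge0$, the pricing subproblem of \cite{TZ} is, up to an additive constant,
\begin{equation}\label{eq:price}
V(x,\beta,\tau):=\sup_{a\in\A}\Big\{f(a,x)-\sum_t\beta_tg_t(a)-\sum_l\tau_l\one_{A_l}(a)\psi_l(a)\Big\}.
\end{equation}
The input size $s$ is measured in bits. For pricing it includes $(x,\beta,\tau)$.

\subsection{Membership Patterns}\label{sec:patterns}

\begin{definition}
The \emph{pattern} of a point is $\pi(a):=\{l:a\in A_l\}$. The \emph{cell} of $S\subseteq[L]$ is $C_S:=\{a\in\A:\pi(a)=S\}$. Let $\Pi$ be the number of nonempty cells, and let
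\[
\omega:=\max_{z\in\A}\,\big|\{S:z\in\cl C_S\}\big|.
\]
Let $d$ be the largest size of a set $I\subseteq[L]$ such that every subset of $I$ equals $\pi(a)\cap I$ for some $a\in\R^n$.
\end{definition}

By Sauer's lemma \cite{Sauer}, at most $(L+1)^d$ patterns occur in $\R^n$. Hence $\omega\le\Pi\le(L+1)^d$. None of the three quantities increases when regions are deleted.

Put $Q_I:=\bigcap_{l\in I}A_l$, with $Q_\emptyset=\R^n$, and $\A_I:=\A\cap Q_I$. By continuity,
\begin{equation}\label{eq:cells}
V=\max_{S:\,C_S\ne\emptyset}\ \max_r\ \max_{z\in\cl C_S}\rho_{S,r}(z),\qquad
\rho_{S,r}:=f_r(\cdot,x)-\sum_t\beta_tg_t-\sum_{l\in S}\tau_l\psi_l.
\end{equation}
Each $\rho_{S,r}$ is separable in class (S) and concave in classes (B) and (P). \emph{Exact pricing} means finding a maximizing triple $(S,r,z)$. The following standard reduction transfers every pricing bound to problem~\eqref{eq:dro}.

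\begin{proposition}\label{prop:reduce}
Let $\epsilon,\sigma\in(0,1)$ be given. Suppose that \eqref{eq:dro} is feasible, with optimal value $v^*$, and that some distribution satisfies every inequality in \eqref{eq:amb} with slack at least $\sigma$. Then one can find $x\in\X$ with $\Omega(x)\le b+\epsilon$ and $c^\top x\le v^*+\epsilon$ in time polynomial in $s$, $\log(1/\epsilon)$ and $\log(1/\sigma)$, given an exact pricing oracle.
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:reduce}.

\medskip
One could evaluate \eqref{eq:cells} by cutting each cell into convex pieces. Few patterns do not imply polynomially many pieces, however.

\begin{example}\label{ex:pieces}
Split the coordinates of $\A=[0,1]^{kL}$ into $L$ blocks of size $k=2^L$. Let $A_l$ require all coordinates of block $l$ to be at most $1/2$. Then $\Pi=k$. The cell $C_\emptyset$ contains the $k^L$ binary vectors with a single one in each block, and the midpoint of any two of them lies in a region. Thus $C_\emptyset$ is not a union of fewer than $\Pi^{\log_2\Pi}$ convex sets.
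\end{example}

A short description does exist once subtraction is allowed.

\begin{lemma}[M\"obius inversion, cf.\ \cite{GMP}]\label{lem:mobius}
Let $W\subseteq\A$ and $\mathcal S=\{\pi(a):a\in W\}$. From $\mathcal S$ one can compute, in polynomial time, integers $\mu_{S,I}$ such that
\[
\one_{C_S}=\sum_{I\in\mathcal S}\mu_{S,I}\one_{Q_I}\quad\text{on }W,\qquad S\in\mathcal S.
\]
\end{lemma}
\begin{proof}
On $W$ we have $\one_{Q_I}=\sum_{S\in\mathcal S,\,S\supseteq I}\one_{C_S}$ for each $I\in\mathcal S$. When $\mathcal S$ is ordered by cardinality, this system has a triangular $0/1$ matrix with unit diagonal. Invert it.
\end{proof}

This gives a \emph{refinement procedure} for finding $\mathcal S$. Suppose that the patterns of $A_1,\dots,A_{l-1}$ on $W$ are known. Lemma~\ref{lem:mobius} expresses the indicator $\chi$ of each current cell as a signed sum. The next region splits that cell into two parts, with indicators
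\begin{equation}\label{eq:refine}
\chi\one_{A_l}\qquad\text{and}\qquad\chi-\chi\one_{A_l}.
\end{equation}
Each is a signed sum of at most $2|\mathcal S|$ indicators $\one_{Q_I}$. So $\mathcal S$ is found after at most $2L|\mathcal S|$ tests of whether such a sum vanishes on $W$.

\subsection{Two Conventions for Closed Regions}

For a concave quadratic $\rho$, write $y\succ z$ if $(\rho(y),y_1,\dots,y_n)$ is lexicographically larger than $(\rho(z),z_1,\dots,z_n)$. Every nonempty compact set has a unique \emph{best point} in this order. Concavity implies that $\{y:y\succ z\}$ is convex, and that $y\succ z$ gives $y'\succ z$ for every $y'$ in the segment $(z,y]$. In particular, a locally best point of a convex set is its best point. The best point of a rational polytope is computable in polynomial time: solve a convex quadratic program \cite{KTK}, then optimize lexicographically over its polyhedral solution set.

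For $z\in\A$, let $U_z$ be an open cube centered at $z$ that meets none of the regional hyperplanes not passing through $z$. If $z$ is rational, such a cube is computable in polynomial time. A closed region that misses $z$ also misses $U_z$. For $a\in U_z\cap\A$, the pattern is constant on $(z,a]$. Hence the patterns occurring in $U_z\cap\A$ are exactly
\[
\mathcal S_z:=\{S:z\in\cl C_S\}.
\]
There are at most $\omega$ of them, and all are subsets of $\pi(z)$.

\section{Box Regions}\label{sec:box}

\subsection{Separable Moments}

A dynamic program over the coordinates could record which boxes contain the coordinates chosen so far. It might have exponentially many states, even for disjoint boxes. Lemma~\ref{lem:mobius} makes membership in a cell a linear function of the state, so it is enough to keep a basis.

\begin{lemma}\label{lem:basis}
Let $\A$ be a box, let $\chi=\sum_{j=1}^J\mu_j\one_{B_j}$ for boxes $B_j$, and let $\rho(a)=\sum_i\rho_i(a_i)$ be a separable quadratic. In polynomial time one can decide whether $\{a\in\A:\chi(a)\ne0\}$ is empty and, if it is not, maximize $\rho$ over its closure.
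\end{lemma}
\begin{proof}
Cut the $i$th side of $\A$ at the endpoints of the $i$th sides of the $B_j$. This gives $O(J)$ pieces, each a point or an open interval. Assign to a piece $e$ the weight $\max_{\cl e}\rho_i$ and the vector $v(e)\in\{0,1\}^J$ recording which of those sides contain it.

A \emph{word} $u=(e_1,\dots,e_i)$ selects a piece on each of the first $i$ axes. Its weight is the sum of the weights of its pieces, and $v(u)$ is the entrywise product of their vectors. A word of length $n$ describes a box on which $\chi=\mu^\top v(u)$. Its weight is the maximum of $\rho$ on the closure of that box.

Let $\mathcal W_0$ contain the empty word. To form $\mathcal W_i$, extend every word of $\mathcal W_{i-1}$ by every piece of axis $i$. Scan the extensions in order of decreasing weight, and keep one only if its vector is outside the span of those already kept. Then $|\mathcal W_i|\le J$, and the computation is polynomial.

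We claim that the vector of any word of length $i$ is a linear combination of vectors of words in $\mathcal W_i$ of at least the same weight. This holds for $i=0$. For a word $(u,e)$, take such an expression for $v(u)$ and multiply it entrywise by $v(e)$. This expresses $v(u,e)$ through scanned extensions of at least the same weight. By the scanning rule, each of these is spanned by kept words of at least its own weight. The claim follows.

Consequently, if a word $u$ of length $n$ has $\mu^\top v(u)\ne0$, then so does a word in $\mathcal W_n$ of at least the same weight. It suffices to inspect $\mathcal W_n$.
\end{proof}

\begin{theorem}\label{thm:sep}
In class \textup{(S)}, listing all patterns and exact pricing take time $(s\Pi)^{O(1)}$.
\end{theorem}
\begin{proof}
Intersections of boxes are boxes. Run the refinement procedure with $W=\A$, using Lemma~\ref{lem:basis} for the tests. Then apply Lemmas~\ref{lem:mobius} and~\ref{lem:basis} to each pair $(S,r)$ in \eqref{eq:cells}.
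\end{proof}

\begin{remark}
The proof uses the functions only through univariate maximization over intervals. It therefore applies to marginal moments of any order, given that subroutine. Also, encode each clause of a CNF formula by the box of assignments that falsify it, using the sides $[0,\frac12)$ and $[\frac12,1]$. Theorem~\ref{thm:sep} then lists the clause sets studied in \cite{BBC} in time polynomial in the input and output sizes, with no bound on the clause size.
\end{remark}

\subsection{Convex Cross Moments}

Cross terms destroy the additivity of the weights. For closed boxes we can instead show that few coordinates are needed to leave all unwanted regions.

\begin{theorem}\label{thm:box}
In class \textup{(B)}, listing all patterns and exact pricing take time $s^{O(1+d)}$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:sep} in a sufficiently large box to list the patterns occurring in $\R^n$. Checking sets of regions in order of increasing size then gives $d$ within the stated time.

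Fix $S\subseteq[L]$ and a concave quadratic $\rho$. An \emph{exit} is the open half-space on which a regional inequality fails. For each set $E$ of at most $d$ exits such that $G_E:=\A_S\cap\bigcap E$ is nonempty, compute the best point $z_E$ of $\cl G_E$. Call $E$ \emph{valid} if every $A_l$ with $l\in\pi(z_E)\setminus S$ is disjoint from some member of $E$. In that case the points of $G_E$ near $z_E$ belong to $C_S$, so $z_E\in\cl C_S$.

Conversely, suppose that $C_S\ne\emptyset$. Let $z$ be the best point of $\cl C_S$, and choose $a\in C_S\cap U_z$. Say that coordinate $i$ \emph{excludes} $l$ if $a_i$ is outside the $i$th side of $A_l$. Take a minimal set $B$ of coordinates that together exclude all $l\in\pi(z)\setminus S$. By minimality, each $i\in B$ is the only member of $B$ that excludes some $l_i\in\pi(z)\setminus S$.

For $B'\subseteq B$, consider the point with coordinates $a_i$ on $B'$ and $z_i$ elsewhere. It lies outside $A_{l_i}$ exactly when $i\in B'$. These regions thus form a complete Venn diagram, and $|B|\le d$.

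Since $a\in U_z$, an inequality that holds at $z$ and fails at $a$ is tight at $z$. So the half-spaces $\{y:(a_i-z_i)(y_i-z_i)>0\}$, $i\in B$, form a set $E$ of exits. Every $A_l$ with $l\in\pi(z)\setminus S$ misses one of them. Hence $G_E\cap U_z\subseteq C_S$, while $a\in G_E$ and $z\in\cl G_E$. The point $z$ is therefore locally best in $\cl G_E$. It follows that $z=z_E$ and that $E$ is valid.

We have shown that $C_S$ is nonempty exactly when a valid $E$ exists, and that $z$ is then the best $z_E$ among the valid sets. There are at most $(N+1)^d$ sets to try. Adding the regions one at a time lists all nonempty cells with at most $2L\Pi$ such tests. Equation~\eqref{eq:cells} and the bound $\Pi\le(L+1)^d$ complete the proof.
\end{proof}

\section{Polyhedral Regions}\label{sec:poly}

For general polyhedra we cannot mix the coordinates of two points. Many hyperplanes may also pass through the same face. We handle both difficulties by a recursion on signed sums.

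\subsection{A Splitting Step}

A \emph{test pair} $(K,\chi)$ consists of a nonempty set $K$, defined by linear equations and strict linear inequalities, and a sum $\chi=\sum_{j=1}^J\mu_j\one_{R_j}$. Each \emph{term} $R_j$ is defined by some of the $N$ regional inequalities.

The set $K$ is open in its affine hull. Hence each inequality holds throughout $K$, fails throughout $K$, or has a boundary that cuts $K$ in two. In the last case we call this boundary, viewed as a hyperplane of the affine hull, a \emph{wall}. Different inequalities may give the same wall. The walls divide $K$ into relatively open \emph{chambers}, on each of which $\chi$ is constant. Let $\supp(K,\chi)$ be the union of the closures of the chambers on which $\chi\ne0$.

To \emph{split} the pair, first discard every term that has an inequality failing throughout $K$, or has inequalities for both sides of one wall. These terms vanish on all chambers. Let $J$ now count the remaining terms.

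For a wall $H$ with open sides $H^+$ and $H^-$, let $J_H^\pm$ index the terms with an inequality that confines them to $\cl H^\pm$. Label the sides so that $|J_H^+|\ge|J_H^-|$. Call $H$ \emph{heavy} if $|J_H^+|>J/3$, and \emph{light} otherwise. Put
\[
K':=K\cap\bigcap_{H\text{ heavy}}H^+.
\]
The \emph{children} of $(K,\chi)$ are the test pairs
\begin{align*}
&\Big(K\cap H^-,\ \sum_{j\notin J_H^+}\mu_j\one_{R_j}\Big)&&\text{for each heavy }H,\\
&\Big(K'\cap H,\ \sum_{j\in J_H^+}\mu_j\one_{R_j}-\sum_{j\in J_H^-}\mu_j\one_{R_j}\Big)&&\text{for each light $H$ that meets }K'.
\end{align*}
There are at most $N$ children, and each has at most $2J/3$ terms.

\begin{lemma}\label{lem:split}
\textup{(i)} The support of each child is contained in $\supp(K,\chi)$.

\textup{(ii)} If $z\in\supp(K,\chi)$ belongs to the support of no child, then $z\in\cl K'$, and $\supp(K,\chi)$ contains a neighborhood of $z$ in $\cl K'$.
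\end{lemma}
\begin{proof}
The function of a heavy child agrees with $\chi$ on $K\cap H^-$. For a light child, take a point of $K'\cap H$ that lies on no other wall. The child's function at that point is the value of $\chi$ on the adjacent chamber in $H^+$ minus its value on the adjacent chamber in $H^-$. If this jump is nonzero, one of the two values is nonzero. Such points are dense in $K'\cap H$, which proves (i).

In (ii), $z$ lies in the closure of a chamber where $\chi\ne0$. This chamber is contained in no heavy $H^-$, so it is contained in $K'$. Choose an open ball $W$ about $z$ that misses the supports of all children. Any two chambers meeting $K'\cap W$ can be joined by a segment in $K'\cap W$ that crosses one wall at a time. These walls are light, and the jump at each crossing is zero by the choice of $W$. So $\chi$ has the same nonzero value on all these chambers. Hence $W\cap\cl K'\subseteq\supp(K,\chi)$.
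\end{proof}

\begin{lemma}\label{lem:local}
For a rational point $z\in\A$ of polynomial size, $\mathcal S_z$ can be listed in time $s^{O(1+\log\omega)}$.
\end{lemma}
\begin{proof}
We first show how to decide whether $\supp(K,\chi)$ is empty. It is empty if there are no terms. Otherwise, test the children recursively. If one has nonempty support, so does the pair, by Lemma~\ref{lem:split}(i). If none does, part (ii) shows that $\supp(K,\chi)$ is a closed and relatively open subset of $\cl K'$. It is therefore empty or all of $\cl K'$. When $K'\ne\emptyset$, evaluating $\chi$ on one chamber in $K'$ decides which case holds.

Every domain in the recursion is the initial domain together with sign conditions on at most $N$ given affine functions. Walls can thus be identified by linear programs of polynomial size. A chamber is found by choosing a nonempty side of each wall in turn. The recursion has depth at most $1+\log_{3/2}J$, so it has $(N+1)^{O(1+\log J)}$ nodes.

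Now run the refinement procedure on $W=U_z\cap\A$. Each function $\chi'$ in \eqref{eq:refine} has at most $2\omega$ terms. It is the indicator of a proposed cell, with some pattern $S$ for the first $l$ regions. Because the regions are closed, that cell is relatively open in $\A_S$. It therefore meets $U_z$ exactly when $K:=U_z\cap\ri\A_S$ is nonempty and $\supp(K,\chi')\ne\emptyset$. The relative interior $\ri\A_S$ is found by linear programming, so the test above applies.
\end{proof}

\subsection{Locating the Best Point of a Cell}

Lemma~\ref{lem:local} identifies the cells that touch a given point. The next result tells us which points to examine.

\begin{proposition}\label{prop:locate}
Fix a concave quadratic $\rho$, and let $z$ be the best point of the closure of a nonempty cell $C_S$. There are a set $I\subseteq[L]$ and a set $E$ of regional hyperplanes with
\[
|I|\le\log_2\omega,\qquad |E|\le\log_{3/2}\omega,
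\]
such that $z$ is the best point of the polytope $\A_I\cap\bigcap E$.
\end{proposition}
\begin{proof}
\textbf{Step 1: Few hyperplanes suffice.} Put $Z:=Q_{\pi(z)}$. We prove the following claim by induction on $J$.

\begin{quote}
If $z$ is the best point of $\supp(K,\chi)$, and $\chi$ has $J$ terms that all contain $Z$, then $z$ is the best point of $\cl K\cap Z\cap\bigcap E$ for some set $E$ of at most $\log_{3/2}J$ regional hyperplanes.
\end{quote}

Split the pair. For each heavy wall $H$, some term is confined to $\cl H^+$, and so $\cl K\cap Z\subseteq\cl H^+$. If $K'\ne\emptyset$, this gives
\begin{equation}\label{eq:core}
\cl K\cap Z\subseteq\cl K'.
\end{equation}
Suppose that $z$ is in the support of no child. By Lemma~\ref{lem:split}(ii) it is locally best, and hence best, in $\cl K'$. Then \eqref{eq:core} proves the claim with $E=\emptyset$.

Otherwise $z$ is in the support of the child at some wall $H$. It is the best point of that support by Lemma~\ref{lem:split}(i). Moreover $z\in H$. This is immediate for a light wall, and for a heavy wall $z$ lies in both $\cl H^-$ and $\cl H^+$. The closure of the child's domain is $\cl K\cap\cl H^-$ or $\cl K'\cap H$. In both cases it contains $\cl K\cap Z\cap H$.

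The child has between $1$ and $2J/3$ terms. Apply the induction hypothesis to it, and add a regional hyperplane that induces $H$. This uses at most $1+\log_{3/2}(2J/3)=\log_{3/2}J$ hyperplanes, and the claim follows.

Now take $K=U_z\cap\ri\A_S$, and let $\chi$ be the expression for $\one_{C_S}$ on $U_z\cap\A$ given by Lemma~\ref{lem:mobius}. It has at most $\omega$ terms, and they contain $Z$ because every member of $\mathcal S_z$ is a subset of $\pi(z)$. Since $C_S$ is relatively open in $\A_S$, we have $z\in\supp(K,\chi)\subseteq\cl C_S$. The claim provides $E$. Put $\Lambda:=\bigcap E$. As $\cl K\supseteq U_z\cap\A_S$, the point $z$ is locally best, and hence best, in $\A_{\pi(z)}\cap\Lambda$.

\medskip\noindent
\textbf{Step 2: Few regions suffice.} Choose a minimal $I\subseteq\pi(z)$ such that $z$ is the best point of $\A_I\cap\Lambda$. For each $l\in I$ there is then a point $y_l\in\A_{I\setminus\{l\}}\cap\Lambda$ with $y_l\succ z$. By moving it toward $z$, we may assume that $y_l\in U_z$.

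For nonempty $B\subseteq I$, let $Y_B:=\conv\{y_l:l\in B\}$. This set lies in $U_z\cap\A_{I\setminus B}\cap\Lambda$, and all its points are better than $z$. Therefore
\begin{equation}\label{eq:hollow}
Y_B\cap\bigcap_{l\in B}A_l=\emptyset.
\end{equation}
We claim that some point of $Y_B$ lies in none of the $A_l$ with $l\in B$. For $|B|=1$ this is \eqref{eq:hollow}. For $|B|\ge2$ we use the theorem of Klee and Berge \cite{Klee,Berge}: if $k\ge2$ compact convex sets have a convex union and every $k-1$ of them intersect, then all $k$ intersect. The sets $Y_B\cap A_l$, $l\in B$, meet the intersection hypothesis, as witnessed by the points $y_l$. By \eqref{eq:hollow} they cannot cover $Y_B$.

Thus each proper subset $I\setminus B$ of $I$ equals $\pi(a)\cap I$ for some $a\in U_z\cap\A$. The point $z$ supplies $I$ itself. It follows that $2^{|I|}\le|\mathcal S_z|\le\omega$.
\end{proof}

\subsection{Solving the Pricing Subproblem}

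Let $w\ge\omega$. The \emph{candidates} for a concave quadratic $\rho$ are the best points of the nonempty polytopes $\A_I\cap\bigcap E$ with $|I|\le\log_2w$ and $|E|\le\log_{3/2}w$. The algorithm has three steps.

\begin{description}
\item[Step 1.] Compute the candidates for $\rho\equiv0$, and take the union of their lists $\mathcal S_z$.
\item[Step 2.] For each listed $S$ and each $r$, compute the candidates for $\rho_{S,r}$. Keep the best candidate $z$ that satisfies $S\in\mathcal S_z$.
\item[Step 3.] Return a kept triple $(S,r,z)$ with the largest value $\rho_{S,r}(z)$.
\end{description}

\begin{theorem}\label{thm:poly}
In class \textup{(P)}, given any $w\ge\omega$, listing all patterns and exact pricing take time $s^{O(1+\log w)}$. If no bound is given, they take time $s^{O(1+\log\Pi)}$. Moreover,
\[
\Pi\le\omega\,(L+1)^{\log_2\omega}(N+1)^{\log_{3/2}\omega}.
\]
\end{theorem}
\begin{proof}
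By Proposition~\ref{prop:locate}, the best point of the closure of every nonempty cell is a candidate. So Step~1 lists exactly the nonempty cells, and Steps~2 and~3 evaluate \eqref{eq:cells}.

Each objective has at most $(L+1)^{\log_2w}(N+1)^{\log_{3/2}w}$ candidates, and each candidate touches at most $\omega$ cells. Taking $w=\omega$ gives the displayed inequality. The candidates have polynomial size, so Lemma~\ref{lem:local} gives the first time bound.

If no bound is given, add the regions one at a time. If the first $l-1$ regions have $\Pi_{l-1}$ patterns, then $w=2\Pi_{l-1}\le2\Pi$ is a valid bound for the first $l$ regions. Step~1 then determines $\Pi_l$.
\end{proof}

\begin{remark}
The pricing algorithms need only that the objective have the stated form on each cell. Local constraints may therefore also be placed on Boolean combinations of the regions, such as the shell between two boxes used in \cite{TZ}. This creates no new cells.
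\end{remark}

\section{Lower Bounds}\label{sec:lower}

We use ETH in the form given by the sparsification lemma \cite{IPZ}: for some $\delta>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\delta m})$. The grouping of clauses below is a standard device of parameterized complexity; see \cite{CHKX}.

\begin{theorem}\label{thm:lower}
Consider solving \eqref{eq:dro} in the sense of Proposition~\ref{prop:reduce}, with $\epsilon=1/10$ and $\sigma=1/(64L)$. This problem is NP-hard in each of the three classes. Under ETH, the following also hold.
\begin{itemize}
\item[\textup{(i)}] In class \textup{(B)} there is no algorithm with time $h(L)\,s^{o(L)}$, for any function $h$.
\item[\textup{(ii)}] In class \textup{(B)} there is no algorithm with time $(s+\Pi)^{o(\log(s+\Pi))}$.
\item[\textup{(iii)}] In class \textup{(S)} there is no algorithm with time $s^{O(1)}\Pi^{o(1)}$.
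\end{itemize}
The loss is linear, and the local constraints are upper bounds on probabilities. Parts \textup{(i)} and \textup{(ii)} hold for a cubic sample space with one convex quadratic moment bound. They also hold for a polyhedral sample space with no moment bound.
\end{theorem}
\begin{proof}
\textbf{Construction.} Divide the $m$ clauses of a formula into $L\le m$ groups of size at most $\lceil m/L\rceil$. For each group $l$ and each assignment $v$ to its variables that satisfies it, introduce a coordinate $a_{lv}$. Add one more coordinate $a_0$, and let $\A$ be the unit cube.

Let $q(a)$ be the sum of the squares of the linear forms
\begin{equation}\label{eq:forms}
\sum_va_{lv}-a_0,\qquad
\sum_{v:\,v_i=1}a_{lv}-\sum_{v:\,v_i=1}a_{l'v}.
\end{equation}
The first form is included for every group $l$. The second is included whenever groups $l$ and $l'$ share variable $i$. Define
\[
A_l:=\{a:a_0\ge\tfrac12,\ a_{lv}\le\tfrac34\text{ for all }v\},
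\]
and impose $\E_\PP[q]\le1/64$ and $\PP(A_l)\le1/(4L)$ for all $l$. The point mass at the origin has slack at least $\sigma$. Take $\X=[0,1]$, $c=1$, $b=0$ and $f(a,x)=a_0-x$. Then $v^*=\sup_{\PP\in\mathcal P}\E_\PP[a_0]$.

\medskip\noindent
\textbf{Gap.} Suppose that the formula has a satisfying assignment. Set $a_0=1$, set $a_{lv}=1$ for its restriction $v$ to each group $l$, and set all other coordinates to zero. This point has $q=0$ and lies in no region. Hence $v^*=1$.

Conversely, suppose that some $a\in\A$ has $a_0\ge1/2$, lies in no region, and has $q(a)<1/16$. Every form in \eqref{eq:forms} then has absolute value below $1/4$. Each group has an assignment $v^l$ with $a_{lv^l}>3/4$. If $v_i^l=1$ and $v_i^{l'}=0$, then
\[
\sum_{v:\,v_i=1}a_{lv}>\tfrac34,\qquad
\sum_{v:\,v_i=1}a_{l'v}<a_0+\tfrac14-\tfrac34\le\tfrac12,
\]
which contradicts the bound on the second form. So the $v^l$ agree and satisfy the formula.

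For an unsatisfiable formula, every $\PP\in\mathcal P$ therefore satisfies
\[
\PP(a_0\ge\tfrac12)\le\sum_l\PP(A_l)+\PP(q\ge\tfrac1{16})\le\tfrac14+\tfrac14,
\]
and $v^*\le3/4$. A returned solution has $|x-v^*|\le1/10$, so it distinguishes the two cases. The same argument applies if we drop the moment bound and require the forms \eqref{eq:forms} to vanish on $\A$.

\medskip\noindent
\textbf{Size.} The dimension is at most $1+L\,8^{\lceil m/L\rceil}$. The instance thus has size at most $(m2^{m/L})^C$ for an absolute constant $C$, and it is built within that time. Taking $L=m$ gives NP-hardness in classes (B) and (P). Taking $L$ to be a sufficiently large constant turns an algorithm as in (i) into an $O(2^{\delta m})$ satisfiability algorithm. Taking $L=\lceil\sqrt m\,\rceil$ gives $s+\Pi\le2^{O(\sqrt m)}$, which proves (ii).

\medskip\noindent
\textbf{Separable data.} Use one coordinate $a_i\in[0,1]$ per variable, the extra coordinate $a_0$, and one region per clause. The region requires $a_0\ge1/2$, together with $a_i\le1/2$ for each positive literal and $a_i\ge1/2$ for each negative literal. Keep the same loss and probability bounds, with no moment bound. A point with $a_0\ge1/2$ outside all regions rounds to a satisfying assignment. Conversely, a satisfying assignment gives such a point with $a_0=1$. The same gap follows. Here $s$ is polynomial in $m$ and $\Pi\le2^m$, which proves NP-hardness in class (S) and part (iii).
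\end{proof}

Proposition~\ref{prop:reduce} transfers these bounds to exact pricing. Since $d$, $\log_2\omega$ and $\log_2\Pi$ are all at most $L$, the last column of Table~\ref{tab:results} follows. (If $\omega$ must be supplied, it can be computed in polynomial time for fixed $L$ by trying its at most $2^L$ values only as a guess: run the pricing algorithm for each guess within its time bound. In our cubic instances no guessing is needed. We may assume each group is satisfiable, and then all $2^L$ patterns meet at the point with $a_0=1$ and all $a_{lv}=3/4$, so $\omega=2^L$.)

\begin{corollary}\label{cor:dichotomy}
Restrict the instances by a condition on the list of patterns occurring in $\R^n$. Suppose that the condition is preserved under renumbering regions, deleting regions, and deleting patterns. Then either the condition excludes nothing, or exact pricing is polynomial in classes \textup{(S)} and \textup{(B)} and takes time $s^{O(\log s)}$ in class \textup{(P)}.
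\end{corollary}
\begin{proof}
If the condition allows arbitrarily large $d$, deleting regions shows that it allows the complete list on any number of regions. Deleting patterns then shows that it allows every list. Otherwise $d$ is bounded and $\Pi\le(L+1)^d$. Apply Theorems~\ref{thm:sep}, \ref{thm:box} and~\ref{thm:poly}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The number of membership patterns that occur controls the cost of local information. For boxes and separable data the dependence is polynomial, even when a cell needs superpolynomially many convex pieces. One convex moment bound with cross terms raises the cost to quasi-polynomial under ETH. Arbitrary closed polyhedral regions raise it no further, and it is enough to bound the number of patterns that meet at a point.

These are worst-case complexity results. They rely on the ellipsoid method and do not bound the number of iterations of the algorithm in \cite{TZ}. We do not know whether class (P) is polynomial for every fixed $d$, or whether the instances of Theorem~\ref{thm:sep} admit dual reformulations of size polynomial in $s$ and $\Pi$.

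\appendix
\section{Proof of Proposition~\ref{prop:reduce}}\label{app:reduce}

\begin{proof}
Choose a rational $M\ge1$ of polynomial size with $|f|\le M$ on $\A\times\X$, and put
\[
F(x,\beta,\tau):=\beta^\top\gamma+\tau^\top\phi+V(x,\beta,\tau).
\]
Lagrangian duality under Slater's condition, applied on the convex set of distributions on $\A$, gives $\Omega(x)=\min_{\beta,\tau\ge0}F(x,\beta,\tau)$. Integrating against the strictly feasible distribution gives $F\ge-M+\sigma(\|\beta\|_1+\|\tau\|_1)$. Since $\Omega(x)\le M$, the multipliers may be restricted to $D:=[0,2M/\sigma]^{T+L}$.

By \eqref{eq:cells}, $F$ is a maximum of affine functions whose coefficients are bounded by $2^{s^{O(1)}}$. Exact pricing returns one that is active, and hence the value and a subgradient of $F$. For any $v$, the ellipsoid method \cite{GLS} therefore minimizes the convex Lipschitz function
\[
\max\{c^\top x-v,\ F(x,\beta,\tau)-b\}
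\]
over the polytope $\X\times D$, within $\epsilon/2$, in oracle-polynomial time.

Accept $v$ if the value found is at most $\epsilon/2$. Every $v\ge v^*$ is accepted. Bisection between the minimum and maximum of $c^\top x$ on $\X$ thus finds an accepted $v\le v^*+\epsilon/2$. The associated point satisfies $c^\top x\le v^*+\epsilon$ and $\Omega(x)\le F(x,\beta,\tau)\le b+\epsilon$.
\end{proof}

\end{document}
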